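\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\scr}{\mathrm{SC}}
\newcommand{\scrp}{\mathrm{SC}_2}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{The price of pairing in positional $s$-of-$k$ games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an $s$-of-$k$ game, Maker and Breaker take turns claiming the vertices of a $k$-uniform hypergraph, and Maker scores a point for every edge in which she gets at least $s$ vertices. Duch\^ene, Gledel and Stojakovi\'c introduced these games and asked how the optimal score $\scr$ compares with the best score $\scrp$ that Maker can guarantee by a pairing strategy.

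We determine for which $s$ and $k$ pairing costs only a constant factor, up to the value of one move. If $s\le k/2+1$, then $\scrp\ge c\cdot\scr-\Delta$ on every $k$-uniform hypergraph of maximum degree $\Delta$, where $c>0$ depends only on $k$. If $s>k/2+1$, there are hypergraphs of bounded degree on which $\scr$ is linear in the number of edges while $\scrp=0$.

We also settle the two conjectures made by these authors. The first one is false: on a large triangular grid, a pairing gives Maker all four vertices of a positive proportion of the rhombi. The second one is true: in the $2$-of-$2$ game on long cycles, no pairing is optimal. We find the pairing score of every cycle exactly.
\end{abstract}

\section{Introduction}

\subsection{Pairing strategies in scoring games}

In a Maker-Breaker game, two players take turns claiming the vertices of a finite hypergraph, whose edges are called \emph{winning sets}. Maker wants to own a whole winning set, and Breaker wants to stop her. The books~\cite{beck,hkss} cover the subject. In the \emph{scoring} version, studied systematically in~\cite{incidence}, one counts how many winning sets Maker gets. Duch\^ene, Gledel and Stojakovi\'c~\cite{dgs} extended this to \emph{$s$-of-$k$ games}, where a winning set of size $k$ counts as soon as Maker has $s$ of its vertices.

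The simplest way to play is to fix disjoint pairs of vertices beforehand, and to answer each move of the opponent inside the same pair. Such strategies are standard for Breaker. For Maker they are less understood: a winning pairing for her amounts to an unsatisfiable CNF formula, a connection exploited by Gebauer~\cite{gebauer} and by Gebauer, Szab\'o and Tardos~\cite{gst}.

A guiding question of~\cite{dgs} is how much Maker loses by playing in this way. That paper gives a linear programming upper bound on the pairing score of regular hypergraphs, bounds for four games on grids, and a computer check that pairing loses a point on the cycle $C_{14}$. It also makes two conjectures. One says that pairing scores nothing in the full rhombus game on the triangular grid, where optimal play scores linearly. The other says that pairing remains suboptimal on longer cycles. We answer the general question up to constant factors, and we resolve both conjectures.

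\subsection{$s$-of-$k$ games}

Let $\cG=(V,\cF)$ be a $k$-uniform hypergraph with maximum degree $\Delta(\cG)$, and let $1\le s\le k$. Maker starts, and the game lasts until every vertex is claimed. A winning set is \emph{good} if Maker ends up with at least $s$ of its vertices. The number of good sets under optimal play is denoted by $\scr(\cG,s)$.

A \emph{pairing} is a set of disjoint pairs that covers all vertices but at most one. As in~\cite[proof of Theorem~4]{dgs}, when Maker follows a pairing she gets exactly one vertex of each pair, and Breaker decides which. If there is an unpaired vertex, she takes it with her first move. The largest number of good sets that a pairing guarantees is denoted by $\scrp(\cG,s)$. Clearly $\scrp(\cG,s)\le\scr(\cG,s)$. For a lower bound on $\scrp$ it suffices to list some of the pairs, the others being arbitrary.

Our main result locates the threshold at which pairing strategies stop being competitive. We write $t\cH$ for the disjoint union of $t$ copies of $\cH$.

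\begin{theorem}\label{thm:main}
Let $1\le s\le k$ be integers.
\begin{itemize}
\item[(i)] If $s\le k/2+1$, there is $c=c(k)>0$ such that every $k$-uniform hypergraph $\cG$ satisfies
\[\scrp(\cG,s)\ \ge\ c\cdot\scr(\cG,s)-\Delta(\cG).\]
\item[(ii)] If $s>k/2+1$, there is a $k$-uniform hypergraph $\cH$ such that $\scr(t\cH,s)=\Omega(t)$, while $\scrp(t\cH,s)=0$ for every $t$.
\end{itemize}
\end{theorem}

Part (i) assumes nothing about degrees or codegrees. An additive term of order $\Delta$ is unavoidable, because of Maker's first move: the star $K_{1,2d+1}$ with $s=2$ has $\scr=d$ and $\scrp=0$.

For $s\le(k+1)/2$, part (i) is a short averaging argument. The difficult case is the critical one, where $k$ is even and Maker needs a strict majority. There the score can be much smaller than the number of winning sets, and we determine its order of magnitude. An \emph{odd family} is a non-empty set of at most $k$ winning sets whose common intersection has odd size. A \emph{packing} is a collection of odd families in which no winning set is used twice.

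\begin{theorem}\label{thm:majority}
For every even $k$ there is $c=c(k)>0$ with the following property. If $\cG$ is $k$-uniform, $s=k/2+1$, and $\nu$ is the size of any inclusion-maximal packing in $\cG$, then
\[c\nu-\Delta(\cG)\ \le\ \scrp(\cG,s)\ \le\ \scr(\cG,s)\ \le\ k\nu.\]
Moreover, Breaker can enforce the upper bound by a pairing strategy.
\end{theorem}

Thus in majority games \emph{both} players can use pairings, at the cost of a constant factor and an additive $O(\Delta)$. For fixed $k$ a maximal packing can be found greedily, so the score can be approximated with this accuracy in polynomial time. Computing it exactly is PSPACE-complete already for $k=2$~\cite{incidence}.

We turn to the two conjectures. Let $\cG_\lozenge$ be a finite piece of the triangular grid, whose winning sets are the $n$ rhombi formed by two adjacent triangles. As in~\cite{dgs}, we assume that only $o(n)$ rhombi lie within any fixed distance of the boundary. It is shown there that $\scr(\cG_\lozenge,4)\ge n/78-o(n)$, and it is conjectured that $\scrp(\cG_\lozenge,4)=0$. By Theorem~\ref{thm:main}(ii), some $4$-of-$4$ games do behave in this way. The rhombus game does not.

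\begin{theorem}\label{thm:rhombus}
$\scrp(\cG_\lozenge,4)\ge n/474-o(n)$.
\end{theorem}

Finally, consider the $2$-of-$2$ game on the cycle $C_n$. R\"aty~\cite{raty} proved that its score is $\lfloor (n+1)/5\rfloor$ when Breaker starts; see also~\cite{incidence}. Starting cannot hurt Maker, so $\scr(C_n,2)\ge\lfloor(n+1)/5\rfloor$.

\begin{theorem}\label{thm:cycle}
For $n\ge3$, we have $\scrp(C_n,2)=\lfloor (n+2)/6\rfloor$ if $n$ is even, and $\scrp(C_n,2)=\lfloor (n+5)/6\rfloor$ if $n$ is odd.
\end{theorem}

Hence $\scrp(C_n,2)<\scr(C_n,2)$ for every $n\ge49$, and the gap is at least $n/30-O(1)$. For $n=14$ the formula gives the value $2$ found by computer in~\cite{dgs}.

\subsection{Exposition of the work}

Section~\ref{sec:general} deals with arbitrary hypergraphs and proves Theorems~\ref{thm:main} and~\ref{thm:majority}. The positive part combines a parity construction with a random pairing, and the negative part uses a topological version of Hall's theorem. The rhombus game is treated in Section~\ref{sec:rhombus}, and cycles in Section~\ref{sec:cycle}. The three sections are independent, and no proof uses a computer. Table~\ref{tab} collects the results.

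\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|l|}\hline
\multicolumn{2}{|c|}{Problem}&\multicolumn{1}{c|}{Result}\\\hline
every $\cG$&$s\le(k+1)/2$&$\scrp\ge(n-\Delta)/(k+1)$ (Obs~\ref{obs:easy})\\\hline
every $\cG$&$s=k/2+1$&$c\nu-\Delta\le\scrp\le\scr\le k\nu$ (Th~\ref{thm:majority})\\\hline
$t\cH$&$s>k/2+1$&$\scrp=0$ and $\scr=\Omega(n)$ (Th~\ref{thm:main})\\\hline
$\cG_\lozenge$&$s=4$&$\scrp\ge n/474-o(n)$ (Th~\ref{thm:rhombus})\\\hline
$C_n$&$s=2$&$\scrp=n/6+O(1)$ (Th~\ref{thm:cycle})\\\hline
\end{tabular}
\caption{Summary of the results, where $n$ is the number of winning sets.}\label{tab}
\end{table}

\section{General results}\label{sec:general}

We describe a final position by the set $M$ of Maker's vertices, or by the vector $x$ with $x_v=1$ for $v\in M$ and $x_v=-1$ otherwise. We write $d(v)$ for the number of edges containing $v$, and $d(u,v)$ for the number containing both $u$ and $v$.

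\subsection{Games with $s\le(k+1)/2$}

\begin{observation}\label{obs:easy}
If $s\le(k+1)/2$ and $\cG$ has $n$ winning sets, then $\scrp(\cG,s)\ge(n-\Delta(\cG))/(k+1)$.
\end{observation}

\begin{proof}
Sort the vertices by degree and pair consecutive ones. The degree differences within the pairs add up to at most $\Delta=\Delta(\cG)$, so $\sum_{e\in\cF}|e\cap M|\ge(kn-\Delta)/2$. If $g$ sets are good, this sum is at most $gk+(n-g)(k-1)/2$. Hence $g\ge(n-\Delta)/(k+1)$.
\end{proof}

Since $\scr(\cG,s)\le n$, Theorem~\ref{thm:main}(i) follows from this observation and Theorem~\ref{thm:majority}.

\subsection{Games with $s=k/2+1$}

We first show how one odd family yields one point. Different odd families may share vertices, so we need pairs that respect a given partition of $V$ into \emph{cells}. A \emph{plan} for a cell consists of some disjoint pairs inside it, and at most one further vertex of the cell, called its \emph{pivot}.

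\begin{lemma}\label{lem:odd}
Let $\cO$ be an odd family, and let $V$ be partitioned into cells. One can choose a plan for every cell meeting $\bigcup\cO$ such that the following holds. If Maker owns all the pivots and exactly one vertex of each pair, then she owns more than half of some member of $\cO$.
\end{lemma}

\begin{proof}
Choose a minimal non-empty subfamily $\{e_1,\dots,e_r\}$ of $\cO$ whose intersection meets some cell in an odd number of vertices. It exists, as $\cO$ itself has this property. For $I\subseteq[r]$ write $e_I=\bigcap_{i\in I}e_i$, with $e_\emptyset=V$. By minimality, $|Q\cap e_I|$ is even for every cell $Q$ and every $I\neq\emptyset,[r]$.

Put $\lambda_1=1$ and $\lambda_i=2^{i-2}$ for $2\le i\le r$. These numbers add up to $\Lambda=2^{r-1}$, and $\prod_i(1+z^{\lambda_i})=1+z^\Lambda$ in $\mathbb F_2[z]$. Give each vertex the weight $\omega(v)=\sum_{i:\,v\in e_i}\lambda_i$. Writing $z^{\lambda_i}=1+(1+z^{\lambda_i})$ and expanding, we get for every cell $Q$
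\[
\sum_{v\in Q}z^{\omega(v)}=\sum_{I\subseteq[r]}|Q\cap e_I|\prod_{i\in I}(1+z^{\lambda_i})=|Q|+|Q\cap e_{[r]}|\,(1+z^\Lambda)\qquad\text{in }\mathbb F_2[z].
\]
So each of the weights $1,\dots,\Lambda-1$ occurs an even number of times in $Q$. Pair the vertices of $Q$ that have equal positive weight. At most one vertex of positive weight is left. It has weight $\Lambda$, and we make it the pivot.

By the choice of the subfamily, at least one cell has a pivot. In the sum
\[\sum_{i=1}^r\lambda_i\sum_{v\in e_i}x_v=\sum_{v\in V}\omega(v)x_v,\]
each pair contributes $0$ and each pivot contributes $\Lambda$. Hence $\sum_{v\in e_i}x_v>0$ for some $i$.
\end{proof}

Maker still has to get all the pivots of many odd families at once. This is the purpose of the next lemma, a non-adaptive counterpart of Beck's weak win criterion for hypergraphs with small codegrees~\cite{beck}. We pair vertices of similar degree at random. Breaker has too many answers for a direct union bound, so we show that only his choices on a small sample of the vertices matter. This idea is borrowed from the exhaustive sampling of Arora, Karger and Karpinski~\cite{akk}, and from the fingerprints of the container method~\cite{bms,st}. Here the sampling rate has to vary with the degrees.

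\begin{lemma}\label{lem:spread}
For every integer $K\ge1$ and every $\alpha\in(0,1]$ there are $\eps,c_0\in(0,1)$ with the following property. Let $\cH$ be a hypergraph with $N$ non-empty edges of size at most $K$, where repeated edges are allowed. Let $\cE$ be a subfamily of at least $\alpha N$ edges. Suppose that any two vertices $u\ne v$ lying in a common edge of $\cE$ satisfy
\begin{equation}\label{eq:loose}
d(u,v)\le\eps\max\{d(u),d(v)\},
\end{equation}
the degrees being taken in $\cH$. Then there are disjoint pairs of vertices such that every set $M$ meeting all the pairs contains at least $c_0N-\Delta(\cH)$ edges of $\cE$.
\end{lemma}

\begin{proof}
Put $\alpha_0=\alpha K^{-K-1}$ and $\alpha_j=\alpha_{j-1}^2/(16K)$. Choose a large even integer $L$, then a small $p>0$, and then a small $\eps>0$, so that
\begin{equation}\label{eq:const}
K\Big(\frac1{2L}+\sqrt{2pL}+2\delta\Big)\le\alpha_K,\qquad\text{where }\delta=\sqrt{K\eps p^{-K-1}}.
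\end{equation}
Let $c_0=\alpha_K/(2L)$ and $\Delta=\Delta(\cH)$. We may assume that $N>0$, that no vertex is isolated, and that $\Delta\le c_0N$.

Order the vertices by non-increasing degree. For some $h\le K$, at least $\alpha N/K$ edges of $\cE$ have size $h$. By considering a random partition of the vertices into $V_1,\dots,V_h$, we find one for which at least $\alpha_0N$ of these edges have their $i$-th vertex in $V_i$ for every $i$. Call this family of edges $\cE'$, and let $N_j(M)$ count the edges of $\cE'$ whose first $j$ vertices lie in $M$. Thus $N_0(M)\ge\alpha_0N$.

For each $j\in[h]$ we will find disjoint pairs inside $V_j$ such that, for every $M$ meeting them all,
\begin{equation}\label{eq:step}
N_{j-1}(M)\ge\alpha_{j-1}N\quad\Longrightarrow\quad N_j(M)\ge\alpha_jN.
\end{equation}
All these pairs together give $N_h(M)\ge\alpha_hN\ge c_0N$, as required. From now on $j$ is fixed, and $e^-$ is the set of the first $j-1$ vertices of an edge $e\in\cE'$.

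\medskip\noindent\emph{The random pairs.}
Following the order, cut $V_j$ into blocks $B_1,\dots,B_m$ of $L$ vertices, ignoring fewer than $L$ vertices at the end. Let $w_b$ be the least degree in $B_b$. Then $\sum_bw_b\le KN/L$. For $v\in V_j$ put
\[y_v(M)=\frac{|\{e\in\cE':v\in e,\ e^-\subseteq M\}|}{d(v)}\in[0,1],\qquad Y_b(M)=\sum_{v\in B_b}y_v(M).\]
We have $N_{j-1}(M)=\sum_{v\in V_j}d(v)y_v(M)$. Replace $d(v)$ by $w_b$ on $B_b$, and by $0$ on the ignored vertices. With $w_0=\Delta$, this loses at most $\sum_{b=1}^mL(w_{b-1}-w_b)+Lw_m=L\Delta$. Hence
\begin{equation}\label{eq:Y}
\sum_bw_bY_b(M)\ge N_{j-1}(M)-L\Delta\ge N_{j-1}(M)-\alpha_KN/2.
\end{equation}

Let $\xi_1,\dots,\xi_m$ be independent, uniformly random perfect matchings of the blocks. For a vector $y$ with entries in $[0,1]$, define
\[f_b(y)=\sum_{vv'\in\xi_b}y_vy_{v'},\qquad \bar f_b(y)=\E_\xi f_b(y),\qquad Z_b(y)=\bar f_b(y)-f_b(y).\]
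If $M$ meets all the pairs of these matchings, then
\begin{equation}\label{eq:Nj}
N_j(M)=\sum_{v\in V_j\cap M}d(v)y_v(M)\ge\sum_bw_bf_b(y(M)).
\end{equation}
Two vertices of a block are matched with probability at least $1/L$, so $\bar f_b(y(M))\ge(Y_b(M)^2-L)/(2L)$. If $N_{j-1}(M)\ge\alpha_{j-1}N$, then \eqref{eq:Y} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:mean}
\sum_bw_b\bar f_b(y(M))\ge\frac{(\alpha_{j-1}N/2)^2}{2KN}-\frac{KN}{2L}=2\alpha_jN-\frac{KN}{2L}.
\end{equation}
We will show that, with the maximum taken over all vertex sets $M$,
\begin{equation}\label{eq:dev}
\E_\xi\max_M\sum_bw_bZ_b(y(M))\le KN\big(2\delta+\sqrt{2pL}\big).
\end{equation}
Any choice of the matchings for which the maximum is at most its expectation then satisfies \eqref{eq:step}, by \eqref{eq:const}, \eqref{eq:Nj} and \eqref{eq:mean}.

\medskip\noindent\emph{The sample.}
Let $R$ contain each vertex with probability $p$, independently of everything else. For real $t>0$ put
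\[T(t)=\{u\in R:d(u)\ge t\}\cup\{u:d(u)\ge t/p\}.\]
Fix $M$ and $v\in B_b$. If $v\in e\in\cE'$, then every $u\in e^-$ has $d(u)\ge d(v)\ge w_b$. Call such a vertex \emph{light} if $d(u)<w_b/p$, and let $\ell(e)$ be the number of light vertices in $e^-$. Then $e^-\subseteq T(w_b)$ with probability $p^{\ell(e)}$. Therefore
\[\frac1{d(v)}\sum_{e\in\cE':\,v\in e}p^{-\ell(e)}\,\mathbf 1\big[e^-\subseteq M\cap T(w_b)\big]\]
has mean $y_v(M)$. Two summands are independent unless their edges share a light vertex, and their covariance is always at most $p^{-K}$. By \eqref{eq:loose}, a light vertex $u$ has $d(u,v)\le\eps d(u)\le\eps d(v)/p$. So at most $K\eps d(v)^2/p$ ordered pairs of summands are dependent, and the displayed expression has variance at most $\delta^2$.

Let $\hat y_v(M)$ be the minimum of this expression and $1$. Then $\E_R|\hat y_v(M)-y_v(M)|\le\delta$. Also, $|Z_b(y)-Z_b(y')|\le2\sum_{v\in B_b}|y_v-y'_v|$. It follows that for every choice of the matchings,
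\begin{equation}\label{eq:approx}
\max_M\sum_bw_bZ_b(y(M))\le2\delta KN+\E_R\max_M\sum_bw_bZ_b(\hat y(M)).
\end{equation}

\medskip\noindent\emph{The union bound.}
Now fix $R$, and write
\[\sum_bw_bZ_b(\hat y(M))=\int_0^\infty S_t(M)\,dt,\qquad S_t(M)=\sum_{b:\,w_b\ge t}Z_b(\hat y(M)).\]
Let $m(t)$ be the number of blocks with $w_b\ge t$. For fixed $M$, the variable $S_t(M)$ is a sum of $m(t)$ independent variables of mean zero, each with values in an interval of length $L/2$. It depends on $M$ only through $M\cap T(t)$, since $T(w_b)\subseteq T(t)$ when $w_b\ge t$. So we are maximizing over at most $2^{|T(t)|}$ sums. Hoeffding's lemma and the standard bound for a maximum of subgaussian variables give
\[\E_\xi\max_MS_t(M)\le L\sqrt{m(t)\,|T(t)|}.\]
Finally, $\int m(t)\,dt=\sum_bw_b\le KN/L$ and $\E_R\int|T(t)|\,dt\le2p\sum_ud(u)\le2pKN$. By the Cauchy--Schwarz inequality, the last term of \eqref{eq:approx} has expectation at most
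\[L\sqrt{(KN/L)\cdot2pKN}=KN\sqrt{2pL}.\]
This proves \eqref{eq:dev}.
\end{proof}

To remove the condition on codegrees, we merge vertices that occur together too often. Lemma~\ref{lem:odd} applies whatever cells this produces.

\begin{proof}[Proof of Theorem~\ref{thm:majority}]
\emph{Breaker's pairing.} Let $\cF'$ consist of the winning sets not used in the packing, so that $|\cF\setminus\cF'|\le k\nu$. A non-empty intersection of $k$-sets is already the intersection of at most $k$ of them. By maximality of the packing, $|\bigcap\cA|$ is therefore even for every non-empty $\cA\subseteq\cF'$.

Let $V_\cA$ be the set of vertices that lie in all members of $\cA$ and in no other member of $\cF'$. Since $|\bigcap\cA|=\sum_{\cA\subseteq\cB\subseteq\cF'}|V_\cB|$, downward induction shows that $|V_\cA|$ is even for every non-empty $\cA$. Breaker pairs the vertices within each of these classes. Every set of $\cF'$ is a union of his pairs, so Maker gets at most half of it. Hence $\scr(\cG,s)\le k\nu$.

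\medskip\noindent\emph{Maker's pairing.} Assume that $\nu>0$. Put $K=k^2$, and let $A$ be the number of plans for a cell with $2^K$ vertices. Take $\eps$ and $c_0$ from Lemma~\ref{lem:spread}, with $\alpha=1/(2A^K)$.

We maintain a partition of $V$ into cells and a subcollection $J$ of the packing. At first the cells are singletons and $J$ is the whole packing. Let $\cH$ be the hypergraph whose vertices are the cells and which has one edge for each $\cO\in J$, consisting of the cells that meet $\bigcup\cO$. Its edges have size at most $K$.

Call two cells \emph{tied} if they violate \eqref{eq:loose} in $\cH$. Since $\sum_{Q'\neq Q}d(Q,Q')\le Kd(Q)$, a cell $Q$ is tied to at most $K/\eps$ others. So the tied pairs can be split into at most $2K/\eps$ matchings. Suppose that more than half of the edges of $\cH$ contain a tied pair. Then, for one of the matchings, at least $\eps|J|/(4K)$ edges contain one of its pairs. Merge the two cells of each pair of this matching, keep in $J$ only the families corresponding to these edges, and repeat with the new $\cH$.

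In each round every surviving edge gets smaller, so there are fewer than $K$ rounds. At the end, the cells have size at most $2^K$, the hypergraph $\cH$ has
\[N\ge\big(\eps/(4K)\big)^K\nu\]
edges, and at least half of them contain no tied pair. No winning set is used twice in the packing, so $\Delta(\cH)\le2^K\Delta(\cG)$.

For each $\cO\in J$, Lemma~\ref{lem:odd} prescribes plans for at most $K$ cells. If every cell chooses a plan uniformly and independently, then all the prescriptions of $\cO$ are met with probability at least $A^{-K}$. Hence we can fix a plan for every cell so that at least $\alpha N$ edges of $\cH$ contain no tied pair and have all their prescriptions met. Let $\cE$ be the family of these edges. Lemma~\ref{lem:spread} provides disjoint pairs of cells.

Maker uses the pairs of all the plans. In addition, whenever two paired cells both have pivots, she pairs these pivots. In a final position, consider the set of cells that have no pivot or whose pivot belongs to Maker. This set meets every pair of cells, so it contains at least $c_0N-2^K\Delta(\cG)$ edges of $\cE$. By Lemma~\ref{lem:odd}, each of the corresponding odd families contains a good set, and these good sets are distinct. Therefore
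\[\scrp(\cG,s)\ge2^{-K}\scrp(\cG,s)\ge c_0\big(\eps/(8K)\big)^K\nu-\Delta(\cG).\qedhere\]
\end{proof}

\subsection{Games with $s>k/2+1$}

Here Breaker has to defeat all pairings, including those that connect different components of the board. For a simplicial complex $\cC$, let $\eta(\cC)$ be the largest $j$ such that $\cC$ is $(j-2)$-connected. Thus $\eta\ge0$ always, $\eta\ge1$ means that there is a vertex, $\eta\ge2$ means that the complex is connected, and contractible complexes have $\eta=\infty$. We use the standard inequality $\eta(\cC*\cC')\ge\eta(\cC)+\eta(\cC')$ for joins. In particular, suspension increases $\eta$ by at least one. We also use the topological Hall theorem.

\begin{theorem}[Aharoni and Haxell~\cite{ah}, Meshulam~\cite{meshulam}]\label{thm:hall}
Let $P_1,\dots,P_m$ be disjoint sets of vertices of a simplicial complex $\cC$. If the induced subcomplexes satisfy $\eta\big(\cC[\bigcup_{i\in I}P_i]\big)\ge|I|$ for all $I\subseteq[m]$, then $\cC$ has a face consisting of one vertex from each $P_i$.
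\end{theorem}

This gives a certificate for a zero pairing score that can be checked on a single copy of the board.

\begin{lemma}\label{lem:top}
Let $\cC$ be a simplicial complex on $V(\cH)$ whose faces contain fewer than $s$ vertices of each winning set. If $\eta(\cC[S])\ge|S|/2$ for every $S\subseteq V(\cH)$, then $\scrp(t\cH,s)=0$ for every $t$.
\end{lemma}

\begin{proof}
The join of $t$ copies of $\cC$ satisfies both hypotheses for $t\cH$. Given a pairing, let the sets $P_i$ be its pairs, together with the unpaired vertex if there is one. Any $j$ of these sets cover at least $2j-1$ vertices, and so induce a complex with $\eta\ge j$. By Theorem~\ref{thm:hall}, Breaker can make Maker's set a face of the join.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The integers $a=2s-k-3$ and $b=k-s$ are non-negative, and $s=3+a+b$ and $k=3+a+2b$. Take a wheel, formed by a hub joined to all vertices of a $5$-cycle called the rim. Add $a+b$ disjoint \emph{couples} of new vertices. A winning set of $\cH$ consists of one of the five triangles of the wheel, one vertex from each of the first $a$ couples, and both vertices of each of the last $b$ couples.

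Playing first on the wheel, Maker gets a triangle. She takes the hub, then a rim vertex whose two rim neighbours are free, and then one of these neighbours. If she also answers Breaker inside each couple, and finally enters the untouched couples, she gets a vertex of every couple. This gives her a good set in $\cH$. On $t\cH$ she repeats this strategy in untouched copies for as long as there are any. While she scores in one copy, Breaker touches at most $|V(\cH)|$ others. So $\scr(t\cH,s)\ge t/(|V(\cH)|+1)$.

Let $\cC$ consist of the sets that contain no triangle of the wheel and no whole couple. Such a set has at most $2+a+b=s-1$ vertices in any winning set. The complex $\cC$ is the join of the complex $\cC_0$ of triangle-free subsets of the wheel with one $0$-sphere for each couple. The $0$-spheres satisfy the inequality in Lemma~\ref{lem:top}, so it remains to check it for $\cC_0$.

Let $S$ be a non-empty set of vertices of the wheel, and let $T$ be its part on the rim. If $S$ misses the hub or $T$ is empty, then $\cC_0[S]$ is a simplex. Otherwise, let $\mathcal I$ be the complex of independent subsets of $T$ in the rim. Then $\cC_0[S]$ is the union of the simplex on $T$ and a cone over $\mathcal I$. These two contractible complexes meet in $\mathcal I$, so their union is homotopy equivalent to the suspension of $\mathcal I$.

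If $|T|\le3$, then $\eta(\cC_0[S])\ge2\ge|S|/2$. If $|T|\in\{4,5\}$, then $\mathcal I$ is a path or a $5$-cycle. It is connected, so $\eta(\cC_0[S])\ge3\ge|S|/2$.
\end{proof}

\section{Triangular grid, rhombus, $k=4$}\label{sec:rhombus}

A vertex of the grid forms a rhombus with any three consecutive neighbours. Our pairing rests on the following way of forcing Breaker's choices.

\begin{observation}\label{obs:claw}
Let $v_0,\dots,v_5$ be the neighbours of a vertex $d$, in cyclic order. Suppose that $\{v_1,v_4\}$ and $\{v_2,v_5\}$ are pairs, and that Maker owns $d$ and $v_0$ but no rhombus. Then she owns $v_2$ and $v_4$, and she does not own $v_3$.
\end{observation}

\begin{proof}
Each of the choices $\{v_1,v_2\}$, $\{v_1,v_5\}$ and $\{v_4,v_5\}$ forms a rhombus with $d$ and $v_0$. So Maker owns $v_2$ and $v_4$, and then $v_3$ would complete a rhombus.
\end{proof}

In this situation Maker also receives the partner of $v_3$, which can be the centre of the next application. We repeat this around a hexagon until the chain meets its own beginning.

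Let $u_0,\dots,u_5$ be the unit vectors of the grid in cyclic order, with indices modulo $6$. Let $X$ be the set of the $36$ vertices at graph distance $1$, $2$ or $3$ from the origin. They are
\[a_i=u_i,\quad d_i=2u_i,\quad c_i=3u_i,\quad m_i=u_i+u_{i+1},\quad p_i=2u_i+u_{i+1},\quad q_i=2u_i+u_{i-1}.\]
Since $u_{i-1}+u_{i+1}=u_i$, the neighbours of $d_i$ are, in cyclic order,
\[c_i,\ p_i,\ m_i,\ a_i,\ m_{i-1},\ q_i.\]

\begin{lemma}\label{lem:ring}
The vertices of $X\setminus\{c_0,d_0\}$ can be paired so that Maker gets a rhombus inside $X$ whenever she owns $c_0$ and $d_0$.
\end{lemma}

\begin{proof}
We use the following $17$ disjoint pairs:
\begin{align*}
&\{p_0,m_5\},\ \{m_0,q_0\},\ \{a_0,d_1\};\\
&\{c_i,a_i\},\ \{m_i,q_i\},\ \{p_i,d_{i+1}\}\qquad\text{for }i=1,2,3,4;\\
&\{c_5,a_5\},\ \{p_5,q_5\}.
\end{align*}
Suppose that Maker owns $c_0$ and $d_0$, but no rhombus inside $X$. We apply Observation~\ref{obs:claw} at $d_0$, with $v_0=c_0$. It shows that she owns $m_0$ and $m_5$, but not $a_0$. Hence she owns $d_1$.

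Next, let $1\le i\le4$, and assume that she owns $m_{i-1}$ and $d_i$. The observation at $d_i$, with $v_0=m_{i-1}$, shows that she owns $m_i$ but not $p_i$. Hence she owns $d_{i+1}$.

So Maker owns $m_4$, $d_5$ and $m_5$. These form a rhombus with $a_5$, which means that she owns $c_5$. She also owns $p_5$ or $q_5$, and this completes one of the rhombi $\{d_5,c_5,p_5,m_5\}$ and $\{d_5,m_4,q_5,c_5\}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rhombus}]
Let $X'$ be the image of $X$ under the point reflection in $c_0$, so that $X\cap X'=\{c_0\}$. Use the pairs of Lemma~\ref{lem:ring} in $X$ and their images in $X'$, and pair $d_0$ with its image. If Maker owns $c_0$, then she gets a rhombus in $X$ or in $X'$.

Translate $X\cup X'$ by the lattice generated by $10u_0+3u_1$ and $-13u_0+4u_1$, which has index $79$. The translates are disjoint. Indeed, a difference $au_0+bu_1$ of two points of $X\cup X'$ satisfies $|a|\le12$, $|b|\le6$ and $|a+b|\le12$. If $(a,b)=i(10,3)+j(-13,4)$, then $79i=4(a+b)+9b$ and $79j=10b-3a$, so $|i|,|j|\le1$. Among these choices, only $i=j=0$ satisfies the three inequalities.

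The board has $n/3-o(n)$ vertices away from its boundary, so it contains $n/237-o(n)$ of the translates. Pair their copies of $c_0$ arbitrarily among themselves. Each of these pairs gives Maker a different rhombus.
\end{proof}

\section{Cycle, edge, $k=2$}\label{sec:cycle}

In this section we prove Theorem~\ref{thm:cycle}. The partner of a vertex $v$ is denoted by $\bar v$.

\subsection{The lower bound}

Given a pairing of $C_n$, replace an edge $ab$ by the path
\[a,\ y,\ v,\ \bar y,\ z,\ \bar v,\ \bar z,\ b.\]
Maker scores an edge at whichever of $v$ and $\bar v$ she owns. If she owns $a$ and $b$, she also scores one of $ay$, $\bar yz$ and $\bar zb$. Hence $\scrp(C_{n+6},2)\ge\scrp(C_n,2)+1$, and it suffices to treat $3\le n\le8$.

For $n\in\{3,5\}$ she gets a point by pairing the two neighbours of the unpaired vertex. For $n=4$ she pairs opposite vertices, and for $n\in\{6,8\}$ she uses the six inner vertices of the path above. For $n=7$ she needs two points, and uses the cyclic order $y,v,\bar y,a,b,\bar a,\bar b$, with $v$ unpaired. One point is scored at $v$. A second one is scored on the path $a,b,\bar a,\bar b$, unless she owns $a$ and $\bar b$. In that case it is scored on $\bar ya$ or on $\bar by$.

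\subsection{The upper bound}

We express Breaker's task in terms of signed graphs. For a multigraph $G$ with signs $\sigma_e\in\{\pm1\}$ on its edges, put
\[g(G)=\max_{x\in\{\pm1\}^{V(G)}}\ \sum_{e=uv}\sigma_ex_ux_v.\]
This is the number of edges minus twice the frustration index; see~\cite{clw} for bounds on that index in subcubic graphs. Two parallel edges of opposite signs are said to \emph{cancel}.

Let $\kappa(G)$ be the least number of edges that must be deleted so that every non-empty vertex set $X$ spans at most $2|X|-2$ edges. If $G_1$ and $G_2$ are edge-disjoint subgraphs of $G$, then $\kappa(G_1)+\kappa(G_2)\le\kappa(G)$. We will also use the following fact.
\begin{equation}\label{eq:sparse}
\text{If $G$ is $4$-regular and $4$-edge-connected, then $\kappa(G-v)=0$ for every vertex $v$.}
\end{equation}
Indeed, every non-empty proper subset $X$ of the vertices then spans at most $(4|X|-4)/2$ edges.

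\begin{lemma}\label{lem:signed}
Let $G$ be a signed multigraph with $m$ edges and maximum degree at most $4$, with no loops and no cancelling edges. Then $3g(G)\ge m-2\kappa(G)$.
\end{lemma}

\begin{proof}
We use induction on $m$, ignoring isolated vertices. If $G$ has at most two vertices, then $g(G)=m$. Since $g$ is additive over components and over blocks, we may assume that $G$ is connected and has no cut vertex. If a vertex $v$ has degree $1$ or $3$, then choosing $x_v$ last gives $g(G)\ge g(G-v)+1$, and induction applies. So we may assume that all degrees, and therefore the sizes of all cuts, are even.

Suppose that exactly two edges leave a set $X$. Passing to the complement if needed, we may assume that at least two vertices lie outside $X$. The outer ends $a$ and $b$ of the two edges are then distinct. Fix an optimal assignment on $G[X]$. By keeping it or negating it, we can make the two edges contribute $1+\sigma x_ax_b$, for a fixed sign $\sigma$. Thus
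\[g(G)\ge g(G[X])+1+g(G'),\]
where $G'$ is $G-X$ with a new edge $ab$ of sign $\sigma$.

Let $m'$ be the number of edges of $G-X$. If the new edge cancels an old one, we delete both. Otherwise, we use $\kappa(G')\le\kappa(G-X)+1$. In both cases, induction gives $3g(G')\ge m'-1-2\kappa(G-X)$. Together with $3g(G[X])\ge m-m'-2-2\kappa(G[X])$, this proves the bound.

In the remaining case $G$ is $4$-regular and $4$-edge-connected. Then $\kappa(G)\ge2$, and \eqref{eq:sparse} gives $3g(G)\ge3g(G-v)\ge m-4$.
\end{proof}

Identifying the paired vertices of a cycle can create loops, cancelling edges and small cuts. To deal with these, we prove a more general statement. A \emph{paired system} $Z$ is a signed $2$-regular multigraph, with loops allowed, whose vertices are partitioned into pairs. We call its edges of sign $+1$ \emph{twisted}. We define $g(Z)$ as above, but maximize only over the assignments with $x_{\bar v}=-x_v$ for all $v$.

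\begin{lemma}\label{lem:system}
If a paired system $Z$ has $n$ vertices, $\gamma$ cycles and $\tau$ twisted edges, then
\[3g(Z)\ge n-2\tau-4\gamma.\]
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=2$, either $Z$ consists of two loops and $g(Z)\ge-2$, or it is a $2$-cycle and $g(Z)=2-2\tau$. The bound holds in both cases.

Let $n\ge4$. Keeping one variable for each pair turns $Z$ into a $4$-regular signed multigraph $G$ with $n$ edges and $g(G)=g(Z)$. By additivity we may assume that $G$ is connected. All its cuts have even size.

\medskip\noindent\emph{Case 1: $G$ has a cut with two edges.} Let $uu'$ and $vv'$ be these edges in $Z$, with $u$ and $v$ on the same side, and let $\sigma$ and $\sigma'$ be their signs. They lie on the same cycle of $Z$. Replace them by an edge $uv$ of sign $\alpha$ and an edge $u'v'$ of sign $\beta$. This produces two smaller paired systems $Z_1^\alpha$ and $Z_2^\beta$, with $\gamma+1$ cycles in total.

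By negating one side if necessary, we can make the two cut edges contribute $1+\sigma\sigma'x_ux_vx_{u'}x_{v'}$. When $\alpha\beta=\sigma\sigma'$, this is at least $\alpha x_ux_v+\beta x_{u'}x_{v'}$. For such signs we therefore have $g(Z)\ge g(Z_1^\alpha)+g(Z_2^\beta)$.

In a $2$-regular multigraph, the product of all the terms $\sigma_ex_ux_v$ equals the product of the signs. Hence $g(Z_1^+)$ and $g(Z_1^-)$ differ by $2$ modulo $4$. As only one sign changes, they differ by exactly $2$. Choose $\alpha$ with $g(Z_1^\alpha)=g(Z_1^{-\alpha})+2$, and put $\beta=\alpha\sigma\sigma'$. Then $(-\alpha,\beta)$ differs from $(\sigma,\sigma')$ in exactly one place, so $Z_1^{-\alpha}$ and $Z_2^\beta$ have at most $\tau+1$ twisted edges in total. By induction,
\[3g(Z)\ge6+n-2(\tau+1)-4(\gamma+1)=n-2\tau-4\gamma.\]

\medskip\noindent\emph{Case 2: $G$ is $4$-edge-connected.} Then $G$ has no loops, so $g(G)\ge0$ by averaging. This settles $n=4$, and we assume $n\ge6$. If no edges cancel, then Lemma~\ref{lem:signed} and \eqref{eq:sparse} give $3g(G)\ge3g(G-v)\ge n-4$, and we are done.

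Otherwise, delete two cancelling edges, say between the pairs $\{u,\bar u\}$ and $\{v,\bar v\}$. There is no third edge between these pairs, by $4$-edge-connectivity. So each of the two pairs is left with two edges $aw$ and $w'b$, where $w$ and $w'$ belong to that pair and $a,b\notin\{u,\bar u,v,\bar v\}$. If their signs are $\sigma$ and $\sigma'$, then the best choice of $x_w$ makes them contribute $1+\sigma\sigma'x_ax_b$ when $w'=w$, and $1-\sigma\sigma'x_ax_b$ when $w'=\bar w$.

Remove both pairs, and replace each of them by an edge $ab$ with the corresponding sign. We get a paired system $Z'$ with $n-4$ vertices and $g(Z)=g(Z')+2$. A replacement increases the number of twisted edges by at most one if $w'=w$, and does not increase it if $w'=\bar w$. Let $Z'$ have $\gamma'$ cycles and $\tau'$ twisted edges. Up to symmetry, the two cancelling edges are placed in $Z$ in one of three ways.
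\begin{itemize}
\item They are $uv$ and $\bar u\bar v$. Exactly one of them is twisted, and both replacements have $w'=\bar w$. So $\tau'\le\tau-1$. Exchanging $uv,\bar u\bar v$ for $u\bar u,v\bar v$ creates at most one more cycle, so $\gamma'\le\gamma+1$.
\item They are $uv$ and $v\bar u$. Then $\tau'\le\tau+1$ and $\gamma'=\gamma$.
\item They form a $2$-cycle on $u$ and $v$. Then $\tau'\le\tau+2$ and $\gamma'=\gamma-1$.
\end{itemize}
In each case $2\tau'+4\gamma'\le2\tau+4\gamma+2$. By induction, $3g(Z)\ge6+(n-4)-(2\tau+4\gamma+2)$, as required.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cycle}]
Fix a pairing of $C_n$. Maker's score is
\[\frac14\sum_{uv\in E(C_n)}(1+x_u)(1+x_v)=\frac14\Big(n+2\sum_vx_v-D(x)\Big),\qquad\text{where } D(x)=-\sum_{uv\in E(C_n)}x_ux_v.\]
If $n$ is even, then $\sum_vx_v=0$. By Lemma~\ref{lem:system} with $\tau=0$ and $\gamma=1$, Breaker can achieve $D(x)\ge(n-4)/3$. The score is then at most $(n+2)/6$.

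If $n$ is odd, then $\sum_vx_v=1$. Let $a$ and $b$ be the neighbours of the unpaired vertex. Breaker may negate the values of all paired vertices at once, so he can make the two edges at the unpaired vertex contribute $|x_a+x_b|=1+x_ax_b$ to $D(x)$. Hence $\max D=1+g(Z)$, where $Z$ is a paired cycle with $n-1$ vertices and one twisted edge. Lemma~\ref{lem:system} again gives $\max D\ge(n-4)/3$, and the score is at most $(n+5)/6$.
\end{proof}

\section*{Conclusion}

Up to an additive term of order $\Delta$, pairing costs Maker a constant factor on every board as long as she needs no more than a strict majority of each winning set. For every larger threshold there are boards on which it costs her the whole score. The constant that our proof gives in the critical case is very small, and we do not know its best value even for $k=2$. Theorem~\ref{thm:cycle} shows that for $k=2$ it is at most $5/6$.

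For the rhombus game, both scores are now known to be linear, but neither leading constant is known. In particular, it remains open whether $\scr(\cG_\lozenge,4)-\scrp(\cG_\lozenge,4)$ grows linearly, as the corresponding difference does on cycles.

\begin{thebibliography}{99}

\bibitem{ah} R.~Aharoni and P.~Haxell, Hall's theorem for hypergraphs, \emph{J. Graph Theory} 35 (2000), 83--88.

\bibitem{akk} S.~Arora, D.~Karger and M.~Karpinski, Polynomial time approximation schemes for dense instances of NP-hard problems, \emph{J. Comput. System Sci.} 58 (1999), 193--210.

\bibitem{incidence} G.~Bagan, Q.~Deschamps, E.~Duch\^ene, B.~Durain, B.~Effantin, V.~Gledel, N.~Oijid and A.~Parreau, Incidence, a scoring positional game on graphs, \emph{Discrete Math.} 347 (2024), 113570.

\bibitem{bms} J.~Balogh, R.~Morris and W.~Samotij, Independent sets in hypergraphs, \emph{J. Amer. Math. Soc.} 28 (2015), 669--709.

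\bibitem{beck} J.~Beck, \emph{Combinatorial Games: Tic-Tac-Toe Theory}, Cambridge University Press, 2008.

\bibitem{clw} S.~Chen, J.~Li and Z.~Wang, Frustration indices of signed subcubic graphs, arXiv:2511.15226.

\bibitem{dgs} E.~Duch\^ene, V.~Gledel and M.~Stojakovi\'c, Positional $s$-of-$k$ games, arXiv:2603.05007.

\bibitem{gebauer} H.~Gebauer, Disproof of the neighborhood conjecture with implications to SAT, \emph{Combinatorica} 32 (2012), 573--587.

\bibitem{gst} H.~Gebauer, T.~Szab\'o and G.~Tardos, The local lemma is asymptotically tight for SAT, \emph{J. ACM} 63 (2016), article 43.

\bibitem{hkss} D.~Hefetz, M.~Krivelevich, M.~Stojakovi\'c and T.~Szab\'o, \emph{Positional Games}, Birkh\"auser, 2014.

\bibitem{meshulam} R.~Meshulam, The clique complex and hypergraph matching, \emph{Combinatorica} 21 (2001), 89--94.

\bibitem{raty} E.~R\"aty, An achievement game on a cycle, arXiv:1907.11152.

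\bibitem{st} D.~Saxton and A.~Thomason, Hypergraph containers, \emph{Invent. Math.} 201 (2015), 925--992.

\end{thebibliography}

\end{document}
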